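# Robust stabilization with spiking neuronal communication under arbitrary bounded delays and losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking communication is expected to make feedback loops robust. We prove that it has no finite margin against bounded delays or bounded loss ratios. We connect the integrate-and-fire encoder of Petri, Postoyan, Steur and Heemels to a channel that may delay each spike by up to $\tau$, reorder spikes, and drop all but one of every $\kappa$ consecutive spikes. For all finite $\tau$ and $\kappa$, a model-based hybrid controller achieves global practical input-to-state stability with linear gains. This holds for every stabilizable and detectable linear time-invariant (LTI) plant, and for every integrator chain with globally Lipschitz lower-triangular nonlinearities. For these chains and for minimal LTI plants, one controller works for all finite $\tau$ and $\kappa$, with a cubic gain. In contrast, if each output of an exponentially unstable LTI plant is sent continuously with its own unknown time-varying delay, no causal controller tolerates a large $\tau$. We also determine the cost. For single-output, stabilizable and detectable LTI plants and $\kappa>1$, the best ultimate bound is $\exp\exp(h\tau+O(\ln\tau))$ times the firing threshold, where $h>0$ is the sum of the real parts of the unstable eigenvalues.

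**Key words:** Neuromorphic control; Networked control systems; Delay margin; Input-to-state stability.

## 1 Introduction

Petri, Postoyan, Steur and Heemels [1] recently showed that a plant can be practically stabilized when its measurements reach the controller only as spikes of integrate-and-fire neurons. Their encoder needs no clock, no plant model and no variable shared with the receiver. They expect such a link to be particularly robust, and their simulations suggest that it may be more robust than continuous communication. However, the guarantees in [1] and in the related works [2–4] assume that every spike arrives instantly. Tolerance of dropped spikes has been observed numerically in neuromorphic computing [5].

We ask how unreliable the link can be before stabilization becomes impossible. We allow delays up to $\tau$, reordering, losses, duplicates, leak and drifting thresholds. Apart from additive errors, these faults may distort spike counts by a factor up to $\kappa$, in an adversarial way. The results are as follows.

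- For all finite $\tau$ and $\kappa$, global practical input-to-state stability (ISS) with linear gains is achievable. This covers stabilizable and detectable LTI plants and a class of globally Lipschitz nonlinear plants (Theorem 1, Propositions 2 and 3).
- For that class, which contains the minimal LTI plants, the controller need not know $\tau$ or $\kappa$ if a cubic gain is accepted (Theorem 2).
- Continuous communication, with a separate unknown time-varying delay on each output, has a finite delay margin for every exponentially unstable LTI plant, whatever the controller (Proposition 4).
- For exponentially unstable single-output LTI plants and $\kappa>1$, the optimal ultimate bound is doubly exponential in $\tau$, and we identify the exponent (Theorem 3).

The mechanism is that delays move spikes without changing their number. The controller keeps an output negative except during one short excursion, so that it can attribute all the resulting positive spikes to that excursion. It shapes the excursion so that the area depends *exponentially* on the unknown part of the output. A multiplicative counting error then becomes a small additive measurement error.

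These are results on what is possible. The controller has a timer and an exact model, and it uses large inputs. As in [1], the neurons have no refractory period. Losses are bounded in number of spikes, so blackouts of fixed duration are not covered. No advantage is claimed over packets with synchronized time stamps.

Compared to [1], we keep the encoder and replace the linear decoder and the controller. LTI controllers have a bounded delay margin for exponentially unstable plants [6], whereas periodic ones achieve arbitrary margins against *constant* gains and delays [7]. Our faults vary from spike to spike. Proposition 4 extends a limitation found for scalar plants with time-varying clock offsets in [8], and serves here as a benchmark. The timing schemes in [9,10] handle delays with encoders designed for the plant. We borrow the use of inputs to extract information from coarse sensors [11,12], the adaptation of a measurement scale [13], the pair counting behind embedding theorems [14], high-gain scaling [15], and the volume argument of data-rate theory [16]. To our knowledge, the exponential probe and Theorems 1–3 are new.

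Sections 2 and 3 give the notation and the problem. Section 4 presents the design, and Section 5 analyzes it. Section 6 verifies the assumption on the plant, Section 7 establishes the limits, and Section 8 gives examples. Longer proofs are in the appendix.

## 2 Preliminaries

*Norms.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. For a signal $v$, $\|v\|_I$ is its essential supremum on $I$, and $\|v\|:=\|v\|_{[0,\infty)}$. For smooth $q$, $\|q\|_{C^r}:=\max_{k\le r}\sup|q^{(k)}|$. Inputs are measurable and locally essentially bounded, and pointwise statements about them hold almost everywhere.

*Constants and functions.* The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant unless stated otherwise. The class $\mathcal{KL}$ has its usual meaning.

*Remez inequality* [17, Section 5.1]. If $P$ is a real polynomial of degree at most $n$ and $E\subset[0,1]$ has positive measure, then $\max_{[0,1]}|P|\le(4/\operatorname{meas}E)^n\sup_E|P|$.

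## 3 Problem description

Consider the plant
$$\dot x=f(x,u,d),\qquad y=Cx+w,\tag{1}$$
with state $x\in\mathbb R^n$, input $u$, disturbance $d$, output $y\in\mathbb R^{n_y}$ and noise $w$. The rows of $C$ are $C_i$. We denote by $\varphi(t,z,u)$ the solution from $z$ with $d=0$.

As in [1], output $y_i$ drives two neurons, labeled $(i,+)$ and $(i,-)$. An *ideal* neuron obeys $\dot\xi=\max\{0,\pm y_i\}$, and it fires and resets to $0$ when $\xi$ reaches $\Delta>0$. The receiver sees only the label and the arrival time of each spike. Let
$$Y_{i,\pm}(s,t):=\int_{\max\{s,0\}}^{t}\max\{0,\pm y_i(t')\}\,dt',$$
and let $R_{i,\pm}(s,t)$ be $\Delta$ times the number of spikes labeled $(i,\pm)$ received in $(s,t]$. We call the encoder and the channel together the *link*.

**Definition 1.** Let $\tau\ge0$, $\kappa\ge1$ and $b\ge0$. A link has *class $(\tau,\kappa)$ and slack $b$* if, for every label and all $0\le s\le t$,
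$$R(s,t+\tau)\ge\kappa^{-1}Y(s,t)-b(1+t-s),\tag{2}$$
$$R(s,t)\le\kappa Y(s-\tau,t)+b(1+t-s).\tag{3}$$

The classes grow with $\tau$ and $\kappa$. The link in [1], with equal thresholds, has class $(0,1)$ and slack $\Delta$. The next lemma lists faults that Definition 1 covers.

**Lemma 1.** *Suppose the following holds for each neuron, with $\kappa_1\ge1$ and an integer $\kappa_2\ge1$.*

*(i) It obeys $\dot\xi=-\lambda_0(t)\xi+\max\{0,\pm y_i\}$ with $\lambda_0(t)\in[0,\bar\lambda]$, starts between $0$ and its threshold, and resets to $0$. The threshold may change after each spike within $[\Delta/\kappa_1,\kappa_1\Delta]$.*

*(ii) At least one of any $\kappa_2$ consecutive spikes is delivered. No spike is delivered more than $\kappa_2$ times, and each delivery has a delay in $[0,\tau]$.*

*(iii) At most $b_0(1+t-s)$ spurious spikes with its label arrive in any interval $(s,t]$.*

*Then the link has class $(\tau,\kappa_1\kappa_2)$ and slack $(2+\kappa_2+\bar\lambda+b_0)\Delta$.*

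*Proof.* If the neuron fires $k$ times in an interval with endpoints $s\le t$, integrating its dynamics gives
$$(k-1)\Delta/\kappa_1\le Y(s,t)\le\kappa_1\Delta\big(k+1+\bar\lambda(t-s)\big).$$
At least $k/\kappa_2-1$ of the $k$ spikes fired in $(s,t]$ arrive in $(s,t+\tau]$, which gives (2). Every genuine spike received in $(s,t]$ was fired in $(s-\tau,t]$, which gives (3). ∎

A *controller* is any map from received data to inputs such that $u$ on $[0,t)$ depends only on the data received in $[0,t)$. A *solution* is any plant trajectory, together with received spikes, that satisfies (1)–(3) and the control law.

**Objective 1.** Given $\tau$ and $\kappa$, find a controller and $\gamma,\lambda>0$ such that the following holds for all $\Delta>0$, all links of class $(\tau,\kappa)$ with any slack $b$, and all bounded $d,w$.

(i) Solutions are complete, and finitely many spikes arrive in any bounded interval.

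(ii) For all $t\ge0$,
$$|x(t)|\le\gamma\max\{e^{-\lambda t}|x(0)|,\ \|d\|+\|w\|+b\}.$$

In Lemma 1 the slack is proportional to $\Delta$. The offset can therefore be made arbitrarily small by lowering the threshold, as in [1].

## 4 Spike decoder and controller

We state the assumption on the plant (Section 4.1), show how one count yields one measurement (Section 4.2), and define the controller (Section 4.3).

### 4.1 Assumption on the plant

**Assumption 1.** There exist $L\ge1$, $a\in(0,1]$ and an integer $r\ge1$ such that the following holds.

(i) *Lipschitz continuity.* We have $f(0,0,0)=0$, $\|C\|\le L$, and
$$|f(x,u,d)-f(x',u',d')|\le L(|x-x'|+|u-u'|+|d-d'|).$$

(ii) *State steering.* For all $\theta\in(0,1]$ and $z$, there is an input with $\|u\|_{[0,1]}\le L\theta^{-r}|z|$ and $|\varphi(1,z,u)|\le\theta|z|$.

(iii) *Output steering.* For all $\theta\in(0,1]$, $z$ and $i$, there is a map $q\mapsto u$ on smooth scalar references with $\|q\|_{C^r}<\infty$. For every $t\ge1$, the input on $[0,t]$ depends only on $q$ on $[0,t]$, and
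$$|C_i\varphi(t,z,u)-q(t)|\le\theta(|z|+\|q\|_{C^r}),\qquad \|u\|_{[0,t]}\le Le^{Lt}\theta^{-r}(|z|+\|q\|_{C^r}).$$

(iv) *Observability.* For all $z\ne z'$ there is an index $i$ such that, for all $u$, $T\ge1$ and $\theta>0$,
$$\operatorname{meas}\{t\in[0,T]:|C_i\varphi(t,z,u)-C_i\varphi(t,z',u)|\le\theta|z-z'|\}\le Le^{LT}\theta^a.$$

The assumption does not involve the link. It is verified in Section 6.

### 4.2 Spike decoder

Fix a smooth nondecreasing $\psi$ with $\psi(v)=-3$ for $v\le-4$ and $\psi(v)=v$ for $v\ge-2$. Given an accuracy $\eta\in(0,1/6]$ and a width $\ell\in(0,1]$, define the *probe* $p$ by
$$K:=1+\frac{\ln\kappa}{\eta},\qquad \epsilon:=\frac{\ell}{2}e^{-6K},\qquad p(t):=\psi\Big(2-\frac1{2K}\ln\Big(1+\frac{(t-\ell/2)^2}{\epsilon^2}\Big)\Big).\tag{4}$$
Then $p=-3$ outside $(0,\ell)$, and $3\le\|p\|_{C^r}\le c\epsilon^{-r}$.

For $s\le2$, let $F(s):=\int_{\mathbb R}\max\{0,p(t)+s\}\,dt$. This function vanishes for $s\le-2$. On $[-2,2]$,
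$$F'(s)=\operatorname{meas}\{p>-s\}=2\epsilon\sqrt{e^{2K(2+s)}-1}.$$
Hence $F'(s+\eta)\ge e^{K\eta}F'(s)$, and $F'(s)\ge2\epsilon\sqrt{2(2+s)}$ on $[-2,2]$. Since $e^{K\eta}=\kappa e^\eta$, integration gives
$$F(s+\eta)\ge\kappa(1+\eta)F(s)\quad(s\le2-\eta),\qquad F(-1)\ge\epsilon.\tag{5}$$

The *reading* of output $i$ at time $t_0\ge\tau$ and scale $\mu>0$ is the number $\hat s\in[-1,1]$ that minimizes $|\mu F(\hat s)-R_{i,+}(t_0,t_0+1+\tau)|$.

**Lemma 2.** *Let the link have class $(\tau,\kappa)$ and slack $b$, let $|s|\le1/2$, and suppose the following holds.*

*(i) $y_i\le0$ on $[t_0-\tau,t_0+1+\tau]\setminus[t_0,t_0+\ell]$.*

*(ii) $|y_i(t)-\mu p(t-t_0)-\mu s|\le2\eta\mu$ on $[t_0,t_0+\ell]$.*

*(iii) $(\tau+2)b\le\eta\epsilon\mu$.*

*Then $|\hat s-s|\le3\eta$.*

*Proof.* By (i) and (ii), the areas $Y_{i,+}(t_0,t_0+1)$ and $Y_{i,+}(t_0-\tau,t_0+1+\tau)$ are equal and lie in $[\mu F(s-2\eta),\mu F(s+2\eta)]$. Write $R=R_{i,+}(t_0,t_0+1+\tau)$. By (2), (3), (iii) and (5),
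$$R/\mu\ge\kappa^{-1}F(s-2\eta)-\eta\epsilon\ge(1+\eta)F(s-3\eta)-\eta\epsilon\ge F(s-3\eta),$$
$$R/\mu\le\kappa F(s+2\eta)+\eta\epsilon\le\kappa(1+\eta)F(s+2\eta)\le F(s+3\eta).$$
Since $s\pm3\eta\in[-1,1]$ and $F$ is strictly increasing there, the claim follows. ∎

### 4.3 Controller

Define
$$N_0:=\lceil(2n+1)/a\rceil,\qquad N:=n_yN_0,\qquad T:=2\tau+2+N(2\tau+3),\qquad H:=Le^{LT},$$
$$M:=10n_y\kappa TH(2H)^{1/a},\qquad \delta:=\frac1{32HM^2},\qquad \eta:=10^{-n}\Big(\frac{\delta}{14H^2}\Big)^{N_0},\qquad \ell:=\frac\eta L.$$
The controller repeats a cycle of length $T$ and keeps no memory between cycles. Below, time is measured from the start of the cycle.

*Listening.* Apply $u=0$ on $[0,2\tau+1)$ and set
$$Q:=\sum_{i,\pm}R_{i,\pm}(\tau,2\tau+1),\qquad \rho:=2MQ,\qquad \mu:=2H\rho.$$
If $Q=0$, keep $u=0$ for the rest of the cycle. Otherwise, let $\mathcal Z$ be a maximal $\eta\rho$-separated subset of the ball $|z|\le\rho$. It has at most $(3/\eta)^n$ points.

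*Probing.* The next $N$ slots each have length $2\tau+3$. Slot $m$ starts at $T_m$ and is assigned an output $i_m$, with $N_0$ slots per output. Choose $t_m\in[T_m+\tau+1,T_m+\tau+2]$ as in Lemma 3 below. Apply the input of Assumption 1(iii), started at $T_m$, for the reference $\mu p(t-t_m)$, with initial state and accuracy
$$z_m:=\varphi(T_m,0,u),\qquad \theta_m:=\frac{\eta\mu}{|z_m|+\mu\|p\|_{C^r}}.$$
From $T_m+1$ to the end of the slot, we then have
$$|C_{i_m}\varphi(t,0,u)-\mu p(t-t_m)|\le\eta\mu.\tag{6}$$
Take the reading $\hat s_m$ of output $i_m$ at time $t_m$ and scale $\mu$. It is available by the end of the slot. The reading predicted for an initial state $z$ is
$$\sigma_m(z):=\mu^{-1}C_{i_m}\big(\varphi(t_m,z,u)-\varphi(t_m,0,u)\big).$$

*Correction.* Let $\hat x\in\mathcal Z$ minimize $\max_m|\sigma_m(\hat x)-\hat s_m|$, and put $\hat z:=\varphi(T-1,\hat x,u)$. On $[T-1,T)$, apply the input of Assumption 1(ii) for $\hat z$ and $\theta=\delta\rho/(\delta\rho+|\hat z|)$. This gives $|\varphi(T,\hat x,u)|\le\delta\rho$.

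**Lemma 3.** *The times $t_m$ can be chosen, depending only on $\rho$, so that any $z,z'\in\mathcal Z$ with $|z-z'|\ge\delta\rho$ satisfy $|\sigma_m(z)-\sigma_m(z')|>7\eta$ for some $m$.*

*Proof.* Give each such pair its index from Assumption 1(iv), and call the pair *separated* once the inequality holds. Suppose the slots before $m$ are fixed. The reference equals $-3\mu$ until $t_m$. Up to that time, the input therefore coincides with the one for the constant reference $-3\mu$, which does not depend on $t_m$.

Apply Assumption 1(iv) to this single input, noting that $7\eta\mu\le(14H\eta/\delta)|z-z'|$. For a pair with index $i_m$, the values of $t_m$ that fail to separate it have measure at most $\vartheta:=(14H^2/\delta)\eta^a$. By averaging over the unit interval, some $t_m$ leaves unseparated at most a fraction $\vartheta$ of the remaining pairs with index $i_m$. After all slots, the number of unseparated pairs is at most
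$$(3/\eta)^{2n}\vartheta^{N_0}\le9^n(14H^2/\delta)^{N_0}\eta<1.\qquad∎$$

## 5 Closed-loop system stability

We analyze one cycle (Section 5.1) and then treat known and unknown link classes (Sections 5.2 and 5.3). Let $\Lambda:=\kappa e^{1+\tau}$.

### 5.1 Properties of one cycle

**Proposition 1.** *Under Assumption 1, there is $G\ge1$, independent of $\Delta$ and $b$, with*
$$\ln G\le c(1+\tau)+\Lambda^c\ln\kappa,\tag{7}$$
*such that the following holds.*

*(i) For any link, $\|u\|_{[0,T]}\le GQ$.*

*(ii) If the link has class $(\tau,\kappa)$ and $\nu\ge\|d\|_{[0,T]}+\|w\|_{[0,T]}+b$, then*
$$|x(T)|\le\max\{|x(0)|/2,\ G\nu\},\qquad \|x\|_{[0,T]}+\|u\|_{[0,T]}\le G\max\{|x(0)|,\nu\}.$$

*Proof.* Write $x_0=x(0)$. By Grönwall's inequality, for $t\le T$ and any $z$,
$$\max\{|x(t)-\varphi(t,z,u)|,\ |y(t)-C\varphi(t,z,u)|\}\le H(|x_0-z|+\nu).\tag{8}$$

*Size of the input.* The numbers $T,H,M,1/\delta,1/\eta$ are at most $\Lambda^c$. In slot $m$, $|u|\le H\eta\mu\theta_m^{-r-1}$, so Grönwall's inequality gives $1/\theta_{m+1}\le2H^2\theta_m^{-r-1}$. Also $1/\theta_1=\|p\|_{C^r}/\eta$, and $N$ depends only on the plant. The probing input, $|\hat z|$ and the correction are thus all at most $(\Lambda/\epsilon)^c\rho$. This proves (i) with $G=(\Lambda/\epsilon)^c$, and any $G$ of this form satisfies (7) by (4).

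*Listening.* Let $\theta_0:=(2H)^{-1/a}$. By Assumption 1(iv), some $i$ satisfies $|C_i\varphi(t,x_0,0)|\ge\theta_0|x_0|$ on at least half of $[\tau,\tau+1]$. Then (2), (3) and (8) give
$$\kappa^{-1}\big(\theta_0|x_0|/2-H\nu\big)-4\nu\le Q\le n_y\kappa TH(|x_0|+\nu)+2n_yT\nu.$$
Consequently,
$$|x_0|\le M(Q+\nu),\qquad Q\le M(|x_0|+\nu).\tag{9}$$
Together with (i), this yields the second inequality in (ii). After enlarging $G$, it also yields the first when $|x_0|\le2M(\tau+2)\nu/(\eta\epsilon)$.

*Probing.* In the remaining case, (9) implies
$$0<|x_0|\le\rho\le4M^2|x_0|,\qquad \nu\le\eta\rho,\qquad (\tau+2)b\le\eta\epsilon\mu.$$
The map $\sigma_m$ vanishes at $0$ and has Lipschitz constant at most $1/(2\rho)$. Hence $s:=\sigma_m(x_0)$ satisfies $|s|\le1/2$.

We check the conditions of Lemma 2. On $[t_m-\tau,t_m+1+\tau]\setminus[t_m,t_m+\ell]$, (6) and (8) give $y_{i_m}\le-3\mu+\eta\mu+\mu<0$. On $[t_m,t_m+\ell]$, three errors separate $y_{i_m}$ from $\mu p(t-t_m)+\mu s$:

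- the tracking error (6), at most $\eta\mu$;
- the change of $C_{i_m}(\varphi(t,x_0,u)-\varphi(t,0,u))$ since $t_m$, at most $\ell LH\rho=\eta\mu/2$;
- the effect of $d$ and $w$, at most $H\nu\le\eta\mu/2$.

Therefore $|\hat s_m-\sigma_m(x_0)|\le3\eta$ for all $m$.

*Correction.* Take $z\in\mathcal Z$ with $|z-x_0|\le\eta\rho$. Then $\max_m|\sigma_m(z)-\hat s_m|\le7\eta/2$, and the same bound holds for the minimizer $\hat x$. Lemma 3 gives $|\hat x-z|<\delta\rho$. By (8) and $\eta\le\delta$,
$$|x(T)|\le\delta\rho+H(\delta\rho+2\eta\rho)\le4H\delta\rho\le|x_0|/2.\qquad∎$$

### 5.2 Links of known class

**Theorem 1.** *Suppose Assumption 1 holds. For all $\tau\ge0$ and $\kappa\ge1$, the controller of Section 4 achieves Objective 1 with $\gamma=4G^2$ and $\lambda=(\ln2)/T$.*

*Proof.* The input in each phase is bounded and determined by earlier counts, and $f$ is globally Lipschitz. Solutions are thus complete, and (3) bounds the number of spikes.

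For later use we prove slightly more than Objective 1(ii). Let $\Omega$ be nonincreasing, with $\Omega(t+T)\ge\Omega(t)/2$, $|x(0)|\le\Omega(0)$ and $\|d\|_{[t,\infty)}+\|w\|_{[t,\infty)}+b\le\Omega(t)$. Proposition 1 applies to every cycle, because its proof uses no output values from before the cycle. Induction gives $|x(kT)|\le2G\Omega(kT)$, and hence
$$|x(t)|+|u(t)|\le4G^2\Omega(t).\tag{10}$$
Take $\Omega(t)=\max\{e^{-\lambda t}|x(0)|,\|d\|+\|w\|+b\}$. ∎

By (7), the gain is at most exponential in $\tau$ when $\kappa=1$, and at most doubly exponential otherwise. The controller also handles independent losses with any probability below one, without acknowledgements.

**Corollary 1.** *Suppose Assumption 1 holds, the neurons are ideal, and $x(0)$ and the bounded signals $d,w$ are deterministic. Let each spike be delivered with probability $\pi>1/\kappa$, independently of everything up to its emission, with a delay of at most $\tau$. Then $\sup_t\mathbb E\,e^{c_0|x(t)|}<\infty$ for some $c_0>0$.*

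*Proof.* Inequality (3) holds with slack $\Delta$. Each cycle uses (2) on at most $2n_y+N$ windows, each chosen before it starts. For such a window, let $S_j$ count the delivered spikes among the first $j$ fired after its start. Then (2) holds on that window with slack $\Delta(1+Z)$, where $Z:=\sup_{j\ge0}(j/\kappa-S_j)$.

The variable $Z$ has an exponential tail, being the supremum of a random walk with bounded steps and negative drift. Proposition 1 thus applies in cycle $k$ with a random $\nu_k$ that has an exponential moment bounded uniformly in $k$. In that cycle,
$$|x(t)|\le G|x(0)|+2G^2\sum_{l\le k}2^{l-k}\nu_l.$$
The claim follows from convexity of the exponential. ∎

### 5.3 Links of unknown class

Call the cycle designed for $(\tau,\kappa)=(j,j)$ the cycle of *level* $j\ge1$. Let $G_j$ be its constant, enlarged so that $G_j$ is nondecreasing in $j$ and exceeds the cycle length. In cycle $k=0,1,\dots$, use the level
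$$j_k:=\max\{j:G_j\le G_1\zeta_k^{1/4}\},\qquad \zeta_0:=1,\qquad \zeta_{k+1}:=\max\{1,\ \zeta_k/2,\ P_k,\ U_k/\Delta\}.\tag{11}$$
Here $P_k$ is the number of spikes received in cycle $k$, and $U_k$ is the supremum of $|u|$ over it.

**Theorem 2.** *Suppose Assumption 1 holds, and use the controller (11), which does not depend on $\tau$, $\kappa$ or $b$. For every $\tau\ge0$ and $\kappa\ge1$, there are $\beta\in\mathcal{KL}$ and $\gamma>0$ with the following property. On every link of class $(\tau,\kappa)$ with slack $b$, and for all bounded $d,w$, Objective 1(i) holds and*
$$|x(t)|\le\max\Big\{\Delta\,\beta\Big(\frac{|x(0)|}{\Delta},t\Big),\ \gamma\,\frac{(\|d\|+\|w\|+b+\Delta)^3}{\Delta^2}\Big\}.$$

The proof is in Appendix B. For the links of Lemma 1 with $d=w=0$, the ultimate bound is still proportional to $\Delta$.

## 6 Satisfaction of Assumption 1

Both classes below rely on the next lemma, proved in Appendix A.

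**Lemma 4.** *Let $T\ge1$ and let $e:[0,T]\to\mathbb R^n$ be absolutely continuous with $e(0)\ne0$. Suppose $|\dot e_k-e_{k+1}|\le c_0\max_{l\le k}|e_l|$ for $k\le n$, where $e_{n+1}:=0$. Then, for all $\theta>0$,*
$$\operatorname{meas}\{t\in[0,T]:|e_1(t)|\le\theta|e(0)|\}\le ce^{cT}\theta^{1/n^2},$$
*where $c$ depends only on $n$ and $c_0$.*

### 6.1 A class of nonlinear systems

Consider
$$\dot x_k=x_{k+1}+\phi_k(x_1,\dots,x_k)+d_k\quad(k\le n),\qquad x_{n+1}:=u,\qquad y=x_1+w.\tag{12}$$

**Proposition 2.** *If each $\phi_k$ is globally Lipschitz and vanishes at the origin, then (12) satisfies Assumption 1.*

*Proof.* Item (i) is immediate. Item (iv) is Lemma 4 applied to the difference of two solutions.

For (iii), let $g\ge1$ and $E_k:=g^{1-k}(x_k-q^{(k-1)})$. Let $(A_0,B_0)$ describe the integrator chain, and choose $K_0$ with $A_0+B_0K_0$ Hurwitz. Generate $u$ by running the feedback $u=q^{(n)}+g^nK_0E$ on the undisturbed model from $z$. This is causal in $q$, and
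$$\dot E=g(A_0+B_0K_0)E+\Phi,\qquad |\Phi|\le c(|E|+\|q\|_{C^n}).$$
For large $g$, a quadratic Lyapunov function gives $|E(t)|\le c(e^{-gt/c}|E(0)|+\|q\|_{C^n}/g)$. Hence $|u|\le cg^n(|z|+\|q\|_{C^n})$, and $|x_1(t)-q(t)|\le c(|z|+\|q\|_{C^n})/g$ for $t\ge1$. For $q=0$ we also obtain $|x(1)|\le cg^{n-1}e^{-g/c}|z|\le c|z|/g$. Choosing $g=c/\theta$ gives (ii) and (iii) with $r=n$. ∎

### 6.2 LTI plant models

Consider
$$\dot x=Ax+Bu+d,\qquad y=Cx+w.\tag{13}$$

**Proposition 3.** *(i) If (13) is minimal, that is, controllable and observable, it satisfies Assumption 1 once outputs with $C_i=0$ are discarded.*

*(ii) If (13) is stabilizable and detectable, Objective 1 is achievable for all $\tau\ge0$ and $\kappa\ge1$.*

*Proof.* (i) Assumption 1(i) is immediate, and controllability gives Assumption 1(ii) with exact steering to zero.

For output steering, let $r_i\le n$ be the least integer with $b_i:=C_iA^{r_i-1}B\ne0$. The rows $C_i,\dots,C_iA^{r_i-1}$ are independent. On $[0,1]$, steer the model to a state with $C_iA^kx=q^{(k)}(1)$ for $k<r_i$, using an input linear in $z$ and these derivatives. Afterwards apply $u=b_i^\top(q^{(r_i)}-C_iA^{r_i}x)/|b_i|^2$ to the model. Tracking is exact and causal, and the input grows at most exponentially.

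For observability, put $e_k:=C_iA^{k-1}e^{At}(z-z')$. Some $i$ has $|e(0)|\ge|z-z'|/c$, and Lemma 4 applies by the Cayley–Hamilton theorem.

(ii) Use the Kalman decomposition into a minimal part $x^1$, a controllable but unobservable part $x^2$, and an uncontrollable part $x^3$. The last two have Hurwitz diagonal blocks. If $x^1$ is void, take $u=0$. Otherwise, apply the controller for $x^1$ and regard $x^3$ as additional disturbance and noise.

Take $\Omega$ as at the end of the proof of Theorem 1, with $\lambda\le(\ln2)/T$ less than half the decay rates of the two blocks. Then $|x^3|\le c\Omega$. Applying (10) to a multiple of $\Omega$ gives $|x^1|+|u|\le cG^2\Omega$, and hence $|x^2|\le cG^2\Omega$. ∎

## 7 Fundamental limits

In this section the plant is (13) with $d=w=0$.

### 7.1 Continuous communication

Suppose the controller receives the exact analog values
$$\hat y_i(t)=y_i(t-\tau_i(t)),\tag{14}$$
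where the $\tau_i:[0,\infty)\to[0,\tau]$ are unknown measurable functions, one per output. The plant runs with $u=0$ on $[-\tau,0]$.

**Proposition 4.** *Let $A$ have an eigenvalue with real part $\sigma>0$. Suppose $\sigma\tau>(n_y+2)\ln4$, or that the eigenvalue is real and $\sigma\tau>(n_y+\frac12)\ln4$. Then, for every controller using (14), there are an initial state and delays for which $x$ is unbounded.*

The proof is in Appendix C. For such delays, spiking communication still stabilizes the plant if it is stabilizable and detectable, by Proposition 3. This gives a precise form to the robustness advantage suggested in [1].

### 7.2 Cost of delays and losses

Fix $\kappa>1$. Let $\Gamma(\tau)$ be the infimum of the numbers $\Gamma$ for which some controller ensures $\limsup_{t\to\infty}|x(t)|\le\Gamma\Delta$, for all initial states and all links of class $(\tau,\kappa)$ with slack $\Delta$. Let $h$ be the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity.

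**Theorem 3.** *Let (13) be stabilizable and detectable, with $n_y=1$ and $h>0$. There is $c$, depending on the plant and on $\kappa>1$, such that for all sufficiently large $\tau$,*
$$\frac{e^{h\tau}}{c\,\tau}\le\ln\Gamma(\tau)\le c\,e^{h\tau}.$$
*The lower bound already holds for ideal neurons and a channel that only delays and drops spikes.*

The proof is in Appendix D. Informally, a count of at most $\Gamma$ that is known only up to a fixed factor has about $\ln\Gamma$ distinguishable values, while the plant requires $e^{h\tau}$ of them per delay interval.

## 8 Illustrative examples

*Flexible-joint manipulator.* Consider the model in [1, Section 8], with its parameter values. Measure the state and the torque from their values at the desired link angle $x_1^\star$. The model then has the form (12), with $n=4$ and
$$\phi_1=\phi_3=0,\qquad \phi_2=-x_1-0.1\big(\sin(x_1+x_1^\star)-\sin x_1^\star\big),\qquad \phi_4=x_1-x_3.$$
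Theorems 1 and 2 apply with two neurons driven by the link-angle error. For instance, the manipulator can be globally practically stabilized when 99 of every 100 spikes are lost and the others arrive out of order, with any bounded delay.

*Scalar plant.* For $\dot x=x+u$ and $y=x$, no controller using (14) keeps all solutions bounded once $\tau>\ln8\approx2.08$. Spiking communication succeeds for every $\tau$. Its ultimate bound is at most $e^{c(1+\tau)}\Delta$ for ideal neurons without losses. With losses, $\ln\ln\Gamma(\tau)=\tau+O(\ln\tau)$.

## 9 Conclusions

For the plants considered, the integrate-and-fire encoder permits robust stabilization under any bounded delay and any bounded distortion of spike counts. Continuous communication with separate unknown time-varying delays cannot match this for exponentially unstable LTI plants. For unstable single-output LTI plants, long delays combined with losses have an unavoidable doubly exponential cost. Designs with moderate constants for small faults, and the exact delay margin of neurons with a refractory period, remain open.

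## Appendix A. Proof of Lemma 4

Since $|\dot e|\le c|e|$, we have $\theta|e(0)|\le\theta'|e(t)|$ on $[0,T]$, where $\theta':=\theta e^{cT}$. The claim is trivial if $\theta'>1$. Otherwise, put $\ell:=(\theta')^{1/n}$ and cover $[0,T]$ by at most $2T/\ell$ subintervals $[t_0,t_0+\ell]$.

On one of them, set $E_k(s):=\ell^{k-1}e_k(t_0+\ell s)$ for $s\in[0,1]$. Then $|E_k'-E_{k+1}|\le c_0\ell|E|$. Variation of constants gives
$$|E_1(s)-P(s)|\le c\ell|E(0)|,\qquad P(s):=\sum_{k=1}^nE_k(0)\frac{s^{k-1}}{(k-1)!}.$$
Moreover, $\theta|e(0)|\le\ell^n|e(t_0)|\le\ell|E(0)|$. Wherever $|e_1|\le\theta|e(0)|$, we therefore have $|P|\le c\ell|E(0)|\le c\ell\max_{[0,1]}|P|$. By the Remez inequality, this set fills at most a fraction $c\ell^{1/n}$ of the subinterval. Summing over the subintervals proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Objective 1(i) follows as in Theorem 1, since every cycle lasts at least one time unit. Constants may now depend on $\tau$ and $\kappa$. We measure $x,u,d,w,b$ in units of $\Delta$, which leaves the estimates above unchanged. Put $\nu:=\|d\|+\|w\|+b+1$ and $g_k:=\zeta_k^{1/4}$. Let cycle $k$ start at $s_k$, and let $X_k$ be the sum of the suprema of $|x|$ and $|u|$ over it.

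*Cycles whose level is too low.* Suppose $j_k<\max\{\tau,\kappa\}$, so that $\zeta_k\le c$. The variable $\zeta$ at most halves in each cycle. Thus the input and the number of received spikes are at most $c$ during the $\tau+1$ time units before $s_k$.

If $s:=s_k-\tau-1\ge0$, then (2) gives $\int_s^{s+1}|y_i|\le c\nu$ for all $i$. On this interval, $y$ differs by at most $c\nu$ from the output of the free motion from $x(s)$. Assumption 1(iv) then gives $|x(s)|\le c\nu$, so $|x|\le c\nu$ on $[s,s_k]$. If $s<0$, then $k\le\tau+1$ and $|x|\le c\max\{|x(0)|,\nu\}$ on $[0,s_k]$.

In both cases, the cycle has length at most $c$, and (3) gives $Q\le c\max\{2^{-k}|x(0)|,\nu\}$. By Proposition 1(i) and Grönwall's inequality, there is $c_1\ge G_1$ with
$$X_k\le c_1\max\{2^{-k}|x(0)|,\nu\}.\tag{15}$$

*All cycles.* Define $\alpha_0:=2c_1|x(0)|$ and $\alpha_{k+1}:=\max\{\alpha_k/2,c_1g_k\nu\}$. Use (15) for the cycles just treated, and Proposition 1(ii) with $G_{j_k}\le G_1g_k$ for the others. By induction,
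$$|x(s_k)|\le\alpha_k,\qquad X_k\le c_1g_k\max\{\alpha_k,\nu\}.\tag{16}$$

Inequality (3) bounds $P_k$ in terms of the output during cycles $l$ with $k-\tau-1\le l\le k$. For these, $g_l\le cg_k$ and $\alpha_l\le c\alpha_k$. Since cycle $k$ lasts at most $G_1g_k$, there is $c_2$ with
$$\max\{1,P_k,U_k\}\le c_2g_k^2\max\{\alpha_k,\nu\}.$$
Let $V_k:=\max\{\zeta_k,4c_2^2\alpha_k^2\}$. Then $g_k^2\le\sqrt{V_k}$ and $c_2\alpha_k\le\sqrt{V_k}/2$, so
$$V_{k+1}\le\max\{V_k/2,\ c\sqrt{V_k}\,\nu^2\}\le\max\{V_k/2,\ c\nu^4\}.$$
It follows that $V_k\le c\max\{2^{-k}|x(0)|^2,\nu^4\}$. By (16),
$$X_k\le c\max\{2^{-3k/4}|x(0)|^{3/2},\ \nu^3\}.$$
If $|x(0)|\le\nu^2$, the second term dominates. Otherwise, every cycle lasts at most $c|x(0)|^{1/2}$. The theorem follows with $\beta(s,t)=cs^{3/2}\exp\big(-t/(c(1+\sqrt s))\big)$. ∎

## Appendix C. Proof of Proposition 4

Let $\sigma+\mathrm i\omega$ be the eigenvalue, and let $v\ne0$ be the real part of an eigenvector. Then $|e^{At}v|\ge e^{\sigma t}/c$. Consider the initial states $x(0)=\theta v$. Under a common input, output $i$ equals $m_i(t)+\theta g_i(t)$, where $m_i$ is continuous and $g_i(t):=C_ie^{At}v$. Put $D:=(\ln2)/\sigma$ if $\omega=0$, and $D:=(\ln16)/\sigma$ otherwise.

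*Step 1.* Every closed interval of length $D$ contains $s,s'$ with $g_i(s)=g_i(s')/2$. This is clear if $\omega=0$ or if $g_i$ has a zero there. Otherwise, $g_i$ has constant sign on the interval, and
$$g_i(t+D)+16g_i(t)=8\cos(\omega D/2)\,g_i(t+D/2).$$
Thus $17\min|g_i|\le8\max|g_i|$, and the claim follows by continuity.

*Step 2.* Any compact interval $I$ of parameters has a compact subinterval of length $|I|/4$ whose members all attain one common value of $y_i$ in the given time interval. This is trivial if $g_i(s')=0$. Otherwise, reparametrize $I$ affinely by $\vartheta\in[-\varrho,\varrho]$ so that
$$y_i(s')=m'+\vartheta,\qquad y_i(s)=m+\vartheta/2.$$
If $m'\ge m$, the value $m+\varrho/2$ lies between $y_i(s)$ and $y_i(s')$ for all $\vartheta\in[\varrho/2,\varrho]$. The case $m'<m$ is symmetric.

*Step 3.* Let $S:=\tau-D$, so that $e^{\sigma S}>4^{n_y}$. We construct nested compact intervals $I_k$ whose members produce the same received signal, and hence the same input, before $kS$. Start from any $I_0$ of positive length. At time $kS$, apply Step 2 to each output in turn on $[kS-D,kS]$, and transmit the common values throughout $[kS,(k+1)S)$. For every surviving parameter, this is an instance of (14).

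Choose $k_0$ with $(e^{\sigma S}4^{-n_y})^{k_0}>3$. Every $k_0$ steps, also replace the current interval $I$ by the outer third farther from the minimizer of $\theta\mapsto|x(kS)|$. On that third, $|x(kS)|\ge|I|\,|e^{AkS}v|/6$, which tends to infinity along these steps. A parameter in $\bigcap_kI_k$ therefore gives an unbounded solution. ∎

## Appendix D. Proof of Theorem 3

Take $\Delta=1$ and $\tau\ge1$. Constants $c$ depend only on the plant and $\kappa$.

### D.1 Lower bound

*The link.* Use ideal neurons initialized at zero, and divide time into frames $(k\tau,(k+1)\tau]$. If a neuron fires $N\ge1$ times in a frame, give it the *order* $m:=\lfloor\log_\kappa N\rfloor$. Deliver $\lceil\kappa^m\rceil\in[N/\kappa,N]$ of its spikes at the end of the frame and drop the rest. If $N=0$, set $m:=-1$. This link has class $(\tau,\kappa)$ and slack $1$. The delivered number and the order determine each other.

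*Many histories are needed.* Suppose a controller achieves the ultimate bound $\Gamma$. Let $\mathcal U$ be the invariant subspace of the eigenvalues with positive real part. There are countably many finite histories of deliveries. Hence there are $k_0$ and a set $E\subset\mathcal U$ of positive outer measure whose points share their first $k_0$ deliveries and satisfy $|x(t)|\le\Gamma+1$ for $t\ge k_0\tau$. From then on, each order takes at most
$$J:=2+\log_\kappa\big(1+(\Gamma+1)\|C\|\tau\big)$$
values.

For $k\ge k_0$, partition $E$ into *cells* according to the first $k$ deliveries. All points of a cell $\mathcal C$ receive the same input before $(k+1)\tau$. Thus
$$D(\mathcal C):=1+\operatorname{diam}(e^{Ak\tau}\mathcal C)\le2\Gamma+3.$$
The determinant of $e^{Ak\tau}$ on $\mathcal U$ is $e^{hk\tau}$. The number of cells is therefore at least a fixed positive multiple of $e^{hk\tau}$.

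*Few histories occur.* Fix a cell and write $D=D(\mathcal C)$. In the next frame, the outputs of two of its points differ by $Ce^{At}v$, where $v\in\mathcal U$ and $|v|\le D$. Their counts thus differ by at most $WD$, where $W:=e^{c\tau}$.

Let $m$ now denote the larger of the two orders. At most $2J$ children of the cell share one value of $m$. By detectability, $(A,C)$ is observable on $\mathcal U$. Within a child with value $m$, this gives $|v|\le c\int_0^1|Ce^{At}v|\,dt\le c\kappa^m$. After enlarging $W$, every child $\mathcal C'$ satisfies
$$D(\mathcal C')\le W\min\{D,\kappa^m\}.$$

There are at most $c\tau$ integers $m$ with $D\le\kappa^m<WD$. If two points both have $\kappa^m\ge WD$, their larger counts are within a factor of two, so at most $c$ such values of $m$ occur. The values with $\kappa^m<D$ give a geometric sum. Consequently,
$$\sum_{\mathcal C'}\Big(\frac{D(\mathcal C')}{D}\Big)^{1/\tau}\le2JW^{1/\tau}\Big(c\tau+\sum_{l\ge0}\kappa^{-l/\tau}\Big)\le cJ\tau.$$
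Thus $\sum_{\mathcal C}D(\mathcal C)^{1/\tau}$ grows by a factor of at most $cJ\tau$ per frame. Since $D\ge1$, this sum bounds the number of cells. Letting $k\to\infty$ gives $cJ\tau\ge e^{h\tau}$, which is the lower bound for large $\tau$.

### D.2 Upper bound

By the proof of Proposition 3(ii), it suffices to construct, for a minimal plant, a cycle that satisfies Proposition 1(ii) with $\ln G\le ce^{h\tau}$. We center each probe on a prediction from the previous readings.

*Parameters.* Let $O_S$ have rows $Ce^{AkS}$, $0\le k<n$. By observability, $\det O_S$ is a nonzero exponential polynomial in $S$. It solves a fixed linear differential equation with constant coefficients, so its maximal modulus on $[\tau+2,\tau+3]$ is at least $e^{-c\tau}$. Choose $S$ in this interval with $\|O_S^{-1}\|\le e^{c\tau}$.

Write the characteristic polynomial of $e^{AS}$ as $z^n+\sum_{k=1}^na_kz^{n-k}$. Then $\sum_k|a_k|\le2^ne^{hS}$. Set $\eta:=4^{-n}e^{-hS}/6$.

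Listen exactly as in Section 4.3. By (9), this gives $\rho$ with $|x_0|\le\rho\le e^{c\tau}|x_0|$ whenever $|x_0|\ge e^{c\tau}\nu$. For an integer $N\ge n$ fixed below and $m\le N$, put
$$t_m:=2\tau+2+mS,\qquad T:=t_N+\tau+2,\qquad H:=Le^{LT},\qquad \mu:=2H\rho,$$
$$\mu_m:=2^{n+1-m}\|C\|e^{\|A\|t_n}\rho,\qquad \ell:=\min\{1/2,\ \eta\mu_N/(L\mu)\}.$$
The width $\ell$ does not depend on $\rho$. Define $p$ and $\epsilon$ by (4).

*Probing.* Let $\hat s_m$ be the reading at time $t_m$ and scale $\mu_m$, and put $\hat v_m:=\pi_m+\mu_m\hat s_m$. The predictions are $\pi_m:=0$ for $m\le n$, and $\pi_m:=-\sum_ka_k\hat v_{m-k}$ for $m>n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. From time $2\tau+2$, make $C\varphi(t,0,u)$ track exactly
$$q(t):=-3\mu+\sum_m\chi\Big(\frac{t-t_m}{\ell}\Big)\big(3\mu-\pi_m+\mu_mp(t-t_m)\big),$$
as in the proof of Proposition 3(i). This is causal, because $\hat s_{m-1}$ is available by time $t_m-1$.

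*Accuracy.* Suppose that
$$|x_0|>e^{c\tau}\nu,\qquad H\nu\le\min\{\eta\mu_N,|x_0|/4\},\qquad (\tau+2)\nu\le\eta\epsilon\mu_N.\tag{17}$$
Let $v_m:=Ce^{At_m}x_0$. We show by induction that $|\hat v_m-v_m|\le3\eta\mu_m$.

First, $s:=(v_m-\pi_m)/\mu_m$ satisfies $|s|\le1/2$. For $m\le n$ this follows from the definition of $\mu_m$. For $m>n$, the Cayley–Hamilton theorem and the induction hypothesis give
$$|v_m-\pi_m|\le2^ne^{hS}\cdot3\eta\,2^n\mu_m=\mu_m/2.$$
Next, $|y-q|\le\mu$ throughout the tracking phase. On the support of the $m$th cutoff, $|y-q-v_m|\le\ell L\mu+H\nu\le2\eta\mu_m$. This gives Lemma 2(ii). Elsewhere in $[t_m-\tau,t_m+1+\tau]$, the output is at most
$$(1-\chi)(-2\mu)+\chi\,\mu_m(-3+\tfrac12+2\eta)<0.$$
Lemma 2 completes the induction.

*Correction.* Through $O_S^{-1}$, the last $n$ estimates determine $e^{AT}x_0$ with an error of at most $e^{c\tau}2^{-N}|x_0|$, where $c$ does not depend on $N$. Choose $N\le c\tau$ so that this error is at most $|x_0|/4$. Steer the estimated state to zero during the last time unit. Then $|x(T)|\le|x_0|/4+H\nu\le|x_0|/2$.

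*Constants.* We have $T\le c\tau^2$ and $\ln(1/\epsilon)\le c\tau^2+6K\le ce^{h\tau}$. Whatever the readings, $|\hat s_m|\le1$, so $|\pi_m|\le e^{c\tau^2}\rho$ and $\|u\|_{[0,T]}\le e^{c\tau^2}\epsilon^{-n}\rho$. With (9), this gives the second inequality of Proposition 1(ii). Finally, (17) holds whenever $|x_0|>e^{c\tau^2}\epsilon^{-1}\nu$. In the opposite case, the second inequality implies the first after enlarging $G$. Both therefore hold with $\ln G\le ce^{h\tau}$. ∎
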